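# Manifolds and fractals of strict nondominated solutions of multiobjective programming with $C^q$ and $C^{q-1,1}$ data

Claude

*Autonomous unpublished manuscript*

*Abstract.* We study the set of strict nondominated solutions of order $q\geqslant2$ of a constrained problem with $m$ criteria and $n\geqslant m$ variables. For $C^q$ data these are exactly the solutions that can be recognized from the derivatives up to order $q$. For $q=2$ and polyhedral cones they are the points satisfying the second-order sufficient condition of Liu, Neittaanmäki and Křížek. Let the constraint cone be semialgebraic. For $C^q$ data we prove that every such solution is a regular zero of one of finitely many universal polynomial systems in the derivatives of order less than $q$. Hence these solutions lie on finitely many $C^1$ manifolds of dimension $m-1$. No genericity, convexity, rank condition or constraint qualification is needed. For $C^{q-1,1}$ data the largest possible Hausdorff dimension of the set is $\min\{n,q(m-1)\}$. Any excess over $m-1$ comes from points where the generalized derivative of order $q$ is multivalued.

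*Keywords:* multiobjective programming, strict nondominated solutions, sufficient optimality conditions, stratification, Hausdorff dimension

*MSC 2020:* 90C29, 90C31, 90C46, 58K25

## 1. Introduction

When $m$ conflicting criteria are minimized together, the solutions are expected to form a family with $m-1$ parameters, one for each independent trade-off. Continuation methods rely on this picture (see [10]). It goes back to Smale [17] and has been justified in two ways. For generic smooth criteria, the Pareto critical set and the set of local Pareto optima are stratified (see [15], [16]). For a given problem, one obtains a manifold under suitable rank conditions (see [7], [9], [10]). Neither approach covers all degenerate problems.

Sufficient optimality conditions need no such restrictions. Liu, Neittaanmäki and Křížek [14] gave a second-order sufficient condition for $C^{1,1}$ data in which the gradients may be arbitrarily degenerate. The multiplier may depend both on the direction and on the value of a generalized second derivative. Conditions of this kind yield quadratic growth (see [8]), and growth of any order was studied in [12]. These results, however, concern one point at a time. For $m=1$ the points satisfying such a condition form a countable set. We know of no description of this set for $m\geqslant2$ without further assumptions.

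Here we determine its size and structure for every order $q\geqslant 2$. The strict solutions of order $q$ are defined in (1.3) below. For semialgebraic constraint cones the results are as follows.

- With $C^q$ data, these solutions lie on finitely many $(m-1)$-dimensional manifolds. The manifolds are given by regular equations from a finite list which does not depend on the data (Theorem 3.1). For second-order Pareto solutions the equations are explicit (Theorem 4.1).
- With $C^{q-1,1}$ data, the solutions at which the generalized derivative is single-valued still form a countably $(m-1)$-rectifiable set (Theorem 3.3).
- With $C^{q-1,1}$ data, the whole set can have dimension $\min\{n,q(m-1)\}$, and no more (Theorems 3.3 and 4.3).

Thus the passage from $C^2$ to $C^{1,1}$ data made in [14] keeps the form of the optimality conditions, but can double the dimension of the set they describe. Our manifolds contain the strict solutions and may contain other points as well. We claim nothing about solutions which are not strict of finite order.

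Theorem 3.1 also has consequences for one criterion. The Karush–Kuhn–Tucker system is regular only under nondegeneracy assumptions (see [5]), whereas our equations are regular at every strict minimizer of order $q$, even if no Lagrange multiplier exists. This is a real, finitely smooth counterpart of the deflation of isolated complex roots [13]. For Newton methods without constraint qualifications see also [11].

The idea of dividing a space of jets by constant rank conditions comes from the theory of Thom and Boardman [2]. We apply it to directions along which the criteria do not get worse, and show that growth of order $q$ becomes linear growth along each stratum. Our examples follow the idea of Whitney's function [19] and use Assouad's embedding theorem [1].

We now fix the notation. The integers $n\geqslant m\geqslant1$ and $q\geqslant2$ are given, $S\subset\mathbb R^n$ is open, and $\mathscr B_\varepsilon(x)$ is an open Euclidean ball. The class $C^{q-1,1}(S)$ consists of the maps whose derivatives of order $q-1$ are locally Lipschitz continuous. Hausdorff dimension is denoted by $\dim_H$. Let $W\subset\mathbb R^m$ be a convex cone containing $0$ and a fixed vector $w\neq0$. Let $\pi$ be the orthogonal projection onto $w^\perp\cong\mathbb R^{m-1}$.

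We consider the problem
$$\min f(x),\qquad x\in\mathscr R=\{x\in S\mid g(x)\in K\},\tag{1.1}$$
where $f\colon S\to\mathbb R^m$, $g\colon S\to\mathbb R^l$ and $K\subset\mathbb R^l$. A point $x\in\mathscr R$ is a *local nondominated solution* if no $y\in\mathscr R$ near $x$ satisfies $f(y)\in f(x)-W$ and $f(y)\neq f(x)$. It costs nothing to treat the composite problem
$$\min\Phi(L(x)),\qquad x\in S,\quad L(x)\in Z,\tag{1.2}$$
where $L\colon S\to\mathbb R^k$, $Z\subset\mathbb R^k$ and $\Phi\colon Z\to\mathbb R^m$. Problem (1.1) is the case where $L=(f,g)$, $Z=\mathbb R^m\times K$ and $\Phi$ is the projection onto $\mathbb R^m$.

For a feasible point $x$ put $Z_x=\{z\in Z\mid\Phi(z)\in\Phi(L(x))-W\}$. We call $x$ a *strict solution of order $q$* if
$$\exists c>0\quad\forall y\in\mathscr B_c(x)\colon\ \operatorname{dist}(L(y),Z_x)\geqslant c\|y-x\|^q.\tag{1.3}$$
The set of these points is denoted by $\mathscr N_q$. For problem (1.1), condition (1.3) means that near $x$
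$$\operatorname{dist}(f(y)-f(x),-W)+\operatorname{dist}(g(y),K)\geqslant c\|y-x\|^q\tag{1.4}$$
for some $c>0$. In particular, $x$ is then a local nondominated solution.

Requiring (1.4) only for feasible $y$ gives strict efficiency in the sense of [12]. The two notions agree if $f$ is locally Lipschitz and $\operatorname{dist}(y,\mathscr R)\leqslant C\operatorname{dist}(g(y),K)$ near $x$. To see this, compare $y$ with a feasible point at about this distance.

Let $\mathscr J$ be the space of polynomial maps $p\colon\mathbb R^n\to\mathbb R^k$ of degree at most $q-1$, and let $\mathscr H\subset\mathscr J$ consist of those homogeneous of degree $q-1$. We write $\partial_ep$ for the derivative of $p$ in a direction $e$. For $L\in C^{q-1,1}(S)$ define the locally Lipschitz map $J\colon S\to\mathscr J$ by
$$J(x)(h)=\sum_{j=0}^{q-1}\frac1{j!}\nabla^jL(x)h^j.$$
For fixed $x$ and $t>0$ set
$$R_t(h)=t^{-q}\bigl(L(x+th)-J(x)(th)\bigr).\tag{1.5}$$
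The derivatives of $R_t$ up to order $q-1$ vanish at $0$. On any fixed ball, $\nabla^{q-1}R_t$ has a Lipschitz constant independent of small $t$. By the Arzelà–Ascoli theorem, the $R_t$ therefore form a relatively compact family in $C^{q-1}$ on that ball.

The *generalized derivative* $\partial_*^qL(x)(e)$ is the set of accumulation points of $q!\,R_t(e)$ as $t\to0^+$. For $q=2$ it is the set $\partial_*^2L(x)(e,e)$ of [14]. We call it *single-valued at $x$* if it has one element for every $e$. This is the case whenever $J$ is differentiable at $x$.

## 2. Auxiliary lemmas

The first two lemmas explain the meaning of $\mathscr N_q$ for problem (1.1). The first is of the same type as the results of [8]. It uses the assumption made in [14]:

(A) $\operatorname{cl}W$ and $K$ are polyhedral cones with nonempty interiors.

For $x\in\mathscr R$, let $T$ be the tangent cone at $L(x)$ to the polyhedron $(f(x)-\operatorname{cl}W)\times K$, and let $T^*$ be its polar cone. The sufficient condition of [14, Theorem 3.3] can be written as follows:

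(B) for every $e\neq0$ with $\nabla L(x)e\in T$ and every $\gamma\in\partial_*^2L(x)(e)$, there is $\lambda\in T^*$ such that $\lambda^T\nabla L(x)=0$ and $\lambda^T\gamma>0$.

**Lemma 2.1.** *Let* (A) *hold, $f,g\in C^{1,1}(S)$ and $x\in\mathscr R$. Then $x\in\mathscr N_2$ if and only if* (B) *holds.*

Proof. The cone $T+\operatorname{Im}\nabla L(x)$ is polyhedral. By separation, the vector $\lambda$ in (B) exists exactly when $\gamma$ lies outside this cone. Moreover, $\operatorname{dist}(L(y),Z_x)=\operatorname{dist}(L(y)-L(x),T)$ for $y$ near $x$.

Let $x\notin\mathscr N_2$. Then there are $t_i\to0^+$ and unit vectors $e_i$ such that
$$\operatorname{dist}\bigl(t_i\nabla L(x)e_i+t_i^2R_{t_i}(e_i),T\bigr)=o(t_i^2).$$
We may suppose that $e_i\to e$ and $2R_{t_i}(e)\to\gamma$. By equicontinuity, $2R_{t_i}(e_i)\to\gamma$ too. Division by $t_i$ gives $\nabla L(x)e\in T$, and division by $t_i^2$ gives $\gamma\in T+\operatorname{Im}\nabla L(x)$. So (B) fails.

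Conversely, let (B) fail for $e$ and $\gamma=\lim2R_{t_i}(e)$. Choose $z$ with $\nabla L(x)z+\gamma/2\in T$. Then
$$L(x+t_ie+t_i^2z)-L(x)=t_i\nabla L(x)e+t_i^2\bigl(\nabla L(x)z+\gamma/2\bigr)+o(t_i^2)$$
is at distance $o(t_i^2)$ from $T$, and $x\notin\mathscr N_2$. $\square$

The next lemma is an analogue of the criterion for sufficiency of jets in [4]. It shows that $\mathscr N_q$ contains the points detected by *any* sufficient condition for $C^q$ data that uses only the derivatives up to order $q$ at the point.

**Lemma 2.2.** *Let $f,g\in C^q(S)$ and $x\in\mathscr R$. Then $x\in\mathscr N_q$ if and only if $x$ is a local nondominated solution of* (1.1) *for all $C^q$ data having the same derivatives of orders $0,\dots,q$ at $x$.*

Proof. Condition (1.3) survives a change of $L$ by $o(\|y-x\|^q)$. This proves one implication.

Let $x\notin\mathscr N_q$. Then there are points $y_i$ with $t_i=\|y_i-x\|>0$ and $t_{i+1}\leqslant t_i/4$, and points $z_i\in(f(x)-w_i)\times K$ with $w_i\in W$, such that $\|L(y_i)-z_i\|=o(t_i^q)$. If $w_i=0$, we replace it by $t_i^{q+1}w$. Take a smooth function $\chi$ supported in the unit ball with $\chi(0)=1$, and add to $L$ the map
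$$y\mapsto\sum_i(z_i-L(y_i))\,\chi\bigl(3(y-y_i)/t_i\bigr).$$
The terms have disjoint supports, and the derivatives of order $j\leqslant q$ of the $i$th term are $o(t_i^{q-j})$. So the sum is $C^q$ and vanishes at $x$ with its derivatives up to order $q$. For the new data, every $y_i$ is feasible and dominates $x$. $\square$

From now on we work with problem (1.2). By $J'(x;e)$ we denote the one-sided directional derivative.

**Lemma 2.3.** *Let $L\in C^{q-1,1}(S)$ and let $\partial_*^qL$ be single-valued at $x$. Then, for every $e$, the derivative $J'(x;e)$ exists and $r=J'(x;e)-\partial_e(J(x))$ belongs to $\mathscr H$. If $\xi(t)=te+o(t)$ as $t\to0^+$, then*
$$L(x+\xi(t))=J(x)(\xi(t))+\frac{t^q}{q}\,r(e)+o(t^q).\tag{2.1}$$

Proof. The maps $R_t$ converge pointwise. By compactness they converge in $C^{q-1}$ on balls to a map $R$, which is positively homogeneous of degree $q$. In particular,
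$$t^{-1}\bigl(\nabla^{q-1}L(x+te)-\nabla^{q-1}L(x)\bigr)=\nabla^{q-1}R_t(e)\to\nabla^{q-1}R(e).$$
The coefficients of $J$ of lower degree are $C^1$ functions of $x$, and their derivatives in the direction $e$ are the coefficients of $\partial_e(J(x))$. Hence $J'(x;e)$ exists and $r(h)=\nabla^{q-1}R(e)h^{q-1}/(q-1)!$. Homogeneity gives $\nabla^{q-1}R(e)e^{q-1}=q!\,R(e)$, so $r(e)=qR(e)$. Now (2.1) follows from $R_t(\xi(t)/t)\to R(e)$. $\square$

Next we divide the space of jets. We use two standard facts of real algebraic geometry (see [3, Chapters 2 and 3]).

(F1) A semialgebraic set $Y$ of dimension $\delta$ has a Zariski closure $\overline Y$ of dimension $\delta$. Let the components of a polynomial map $P$ generate the ideal of $\overline Y$. The nonsingular points of $\overline Y$ form a semialgebraic $C^\infty$ submanifold $Y_0$ of dimension $\delta$, with $T_pY_0=\ker\nabla P(p)$ and $\dim(\overline Y\setminus Y_0)<\delta$.

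(F2) A semialgebraic map on such a manifold is $C^\infty$ on a relatively open semialgebraic subset whose complement has dimension less than $\delta$. If the map takes finitely many values, it is locally constant there.

Put $X=\{p\in\mathscr J\mid p(0)\in Z\}$ and $\widehat\Phi(p)=\Phi(p(0))$. Let $\Sigma\subset X$ be a submanifold on which $\widehat\Phi$ is smooth, and let $d\widehat\Phi$ be the differential of its restriction to $\Sigma$. For $p\in\Sigma$ define the linear spaces
$$\begin{aligned}H_p&=\{(e,v,\tau)\in\mathbb R^n\times T_p\Sigma\times\mathbb R\mid v-\partial_ep\in\mathscr H,\ d\widehat\Phi(p)v=-\tau w\},\\ H_p^0&=\{(e,v,\tau)\in H_p\mid\tau=0\}.\end{aligned}$$

**Lemma 2.4.** *Let $Z$ and $\Phi$ be semialgebraic. Then $X$ is a finite disjoint union of embedded $C^\infty$ submanifolds $\Sigma$, called strata, such that*

(i) *some polynomial map $P_\Sigma$ vanishes on $\Sigma$ and satisfies $\ker\nabla P_\Sigma(p)=T_p\Sigma$ for all $p\in\Sigma$;*

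(ii) *$\widehat\Phi$ is $C^\infty$ on $\Sigma$;*

(iii) *$\dim H_p$ and $\dim H_p^0$ are locally constant on $\Sigma$.*

Proof. We prove this for every semialgebraic $Y\subset X$ in place of $X$, by induction on $\delta=\dim Y$. The empty set needs no strata.

Take $P$ and $Y_0$ from (F1). By (F2) applied to the indicator function of $Y$, there is a relatively open semialgebraic subset $Y_1$ of $Y_0$ with $Y_1\subset Y$ and $\dim(Y\setminus Y_1)<\delta$. Apply (F2) to $\widehat\Phi$ on $Y_1$ to obtain an open subset $Y_2$. On $Y_2$ the functions $\dim H_p$ and $\dim H_p^0$ are defined and semialgebraic. A third application of (F2) gives an open subset $\Sigma$ on which they are locally constant.

Passing to an open subset does not change $H_p$ or $H_p^0$. Hence $\Sigma$ satisfies (i)–(iii) with $P_\Sigma=P$. Since $\dim(Y\setminus\Sigma)<\delta$, the induction hypothesis applies to the rest of $Y$. $\square$

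We fix these strata. They depend only on $n$, $q$, $Z$, $\Phi$ and $w$, and not on $L$. The following lemma is the main step.

**Lemma 2.5.** *Let $Z$ and $\Phi$ be semialgebraic, $L\in C^{q-1,1}(S)$ and $x\in\mathscr N_q$. Let $\partial_*^qL$ be single-valued at $x$, and let $\Sigma$ be the stratum containing $p_0=J(x)$. If*
$$J'(x;e)\in T_{p_0}\Sigma\quad\text{and}\quad d\widehat\Phi(p_0)J'(x;e)=-\tau_0w\ \text{ with }\tau_0\geqslant0,$$
*then $e=0$.*

Proof. By Lemma 2.3, the triple $(e,J'(x;e),\tau_0)$ belongs to $H_{p_0}$. We proceed in two steps.

1) We construct a curve of jets along which the criteria do not get worse. By Lemma 2.4 (iii), the spaces $H_p$ and $H_p^0$ are the kernels of smooth linear bundle maps of locally constant rank. So they form smooth vector bundles near $p_0$. Extend our triple to a smooth local section $(\tilde e(p),\tilde v(p),\tilde\tau(p))$. We take a section of $H$ if $\tau_0>0$, and a section of $H^0$ if $\tau_0=0$. In both cases $\tilde\tau\geqslant0$ near $p_0$.

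Let $p_t\in\Sigma$ be the integral curve of the vector field $\tilde v$ starting at $p_0$, and put $\xi(t)=\int_0^t\tilde e(p_s)\,\mathrm ds$. Then $\xi(t)=te+o(t)$. Furthermore, $p_t(0)\in Z$ and
$$\Phi(p_t(0))=\Phi(L(x))-\Bigl(\int_0^t\tilde\tau(p_s)\,\mathrm ds\Bigr)w.$$
Consequently,
$$p_t(0)\in Z_x\quad\text{for small }t\geqslant0.\tag{2.2}$$

2) The $p_t$ need not be jets of $L$, but we show that their values follow those of $L$ up to $o(t^q)$. The polynomial $r_s=\tilde v(p_s)-\partial_{\tilde e(p_s)}p_s$ belongs to $\mathscr H$ and depends continuously on $s$. Its initial value $r_0$ is the polynomial $r$ of Lemma 2.3. For fixed $h$ the chain rule gives
$$\frac{\mathrm d}{\mathrm ds}\bigl[p_s(h-\xi(s))\bigr]=r_s(h-\xi(s)).$$
Integrate over $[0,t]$ and put $h=\xi(t)$. We have $\xi(t)-\xi(s)=(t-s)(e+o(1))$ uniformly in $s\in[0,t]$, and $r_s$ is homogeneous of degree $q-1$. Therefore
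$$p_t(0)=p_0(\xi(t))+\int_0^tr_s(\xi(t)-\xi(s))\,\mathrm ds=J(x)(\xi(t))+\frac{t^q}{q}\,r(e)+o(t^q).$$

By (2.1) and (2.2), $\operatorname{dist}(L(x+\xi(t)),Z_x)=o(t^q)$. On the other hand, (1.3) bounds this distance from below by $c\,t^q(\|e\|+o(1))^q$. Hence $e=0$. $\square$

**Lemma 2.6.** *Let $E\subset\mathbb R^n$, $F\colon E\to\mathbb R^m$ and $a\geqslant1$. Suppose that for every $x\in E$ there is $c>0$ such that*
$$\operatorname{dist}(F(y)-F(x),-\mathbb R_+w)\geqslant c\|y-x\|^a\qquad\forall y\in E\cap\mathscr B_c(x).$$
*Then $E$ is a countable union of images of subsets of $\mathbb R^{m-1}$ under maps which are Hölder continuous with exponent $1/a$.*

Proof. Take the points for which $c=1/j$ works, and divide them into countably many sets of diameter less than $1/j$. For $x,y$ in one such set we may use the hypothesis at both points. Thus $F(y)-F(x)$ is at distance at least $\|y-x\|^a/j$ from both halves of the line $\mathbb Rw$, that is,
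$$\|\pi F(y)-\pi F(x)\|\geqslant\|y-x\|^a/j.$$
The inverse of $\pi F$ on this set is the required map. $\square$

## 3. Structure of the set of strict nondominated solutions

We begin with $C^q$ data. For problem (1.1), the hypothesis on $Z$ and $\Phi$ below means only that $K$ is semialgebraic. This includes polyhedral, second-order and semidefinite cones, and also complementarity constraints.

**Theorem 3.1.** *Let $Z$ and $\Phi$ be semialgebraic. There is a finite family $\mathscr P$ of polynomial maps $P\colon\mathscr J\to\mathbb R^{n-m+1}$, depending only on $n$, $q$, $Z$, $\Phi$ and $w$, with the following property. For every $L\in C^q(S)$ and every $x\in\mathscr N_q$ there is $P\in\mathscr P$ such that*
$$P(J(x))=0,\qquad\operatorname{rank}\nabla(P\circ J)(x)=n-m+1.\tag{3.1}$$
*Consequently, $\mathscr N_q$ is contained in the union of at most $|\mathscr P|$ embedded $C^1$ submanifolds of $S$ of dimension $m-1$. They are of class $C^{j+1}$ if $L\in C^{q+j}(S)$.*

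Proof. Let $\mathscr P$ consist of all choices of $n-m+1$ components of one of the maps $P_\Sigma$.

Since $L\in C^q(S)$, the map $J$ is $C^1$ and $\partial_*^qL$ is single-valued everywhere. Let $x\in\mathscr N_q$ and $J(x)\in\Sigma$. By Lemma 2.4 (i),
$$V=\ker\nabla(P_\Sigma\circ J)(x)=\{e\mid\nabla J(x)e\in T_{J(x)}\Sigma\}.$$
Consider the linear map
$$V\to\mathbb R^{m-1},\qquad e\mapsto\pi\,d\widehat\Phi(J(x))\nabla J(x)e.$$
If $e$ lies in its kernel, then $e$ or $-e$ satisfies the hypothesis of Lemma 2.5, so $e=0$. Hence $\dim V\leqslant m-1$. Therefore some $n-m+1$ components of $P_\Sigma\circ J$ have independent gradients at $x$, and (3.1) follows.

For a fixed $P$, the points satisfying (3.1) form an embedded submanifold of dimension $m-1$ by the implicit function theorem. It is as smooth as $J$. $\square$

For $C^\infty$ data we may let $q$ vary. All strict solutions of finite order then lie on countably many $C^\infty$ manifolds of dimension $m-1$.

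For one criterion the system (3.1) is square. This gives a form of Newton's method and of the implicit function theorem for degenerate minimizers.

**Corollary 3.2.** *Let $m=1$, and let $Z$ and $\Phi$ be semialgebraic.*

(i) *If $L\in C^{q,1}(S)$ and $x\in\mathscr N_q$, then for some $P\in\mathscr P$ Newton's method for the equation $P\circ J=0$ converges locally quadratically to $x$.*

(ii) *Let $L=L(x,\theta)$ be $C^q$ on an open subset of $\mathbb R^n\times\mathbb R^s$. There are countably many $C^1$ maps $\theta\mapsto x_i(\theta)$, defined on open sets, whose graphs contain every strict solution of order $q$ for every value of $\theta$. In particular, every measurable selection of such solutions is approximately differentiable almost everywhere.*

Proof. In (i), the map $P\circ J$ is $C^{1,1}$, and its Jacobian matrix at $x$ is invertible by (3.1).

In (ii), let $J(x,\theta)$ be the jet with respect to $x$. It is $C^1$ in $(x,\theta)$. The zeros of $P\circ J$ at which the Jacobian matrix with respect to $x$ is invertible are covered by countably many $C^1$ graphs over $\theta$. By Theorem 3.1 these graphs, for all $P\in\mathscr P$, contain all the solutions. A measurable selection agrees with the maps $x_i$ on countably many measurable sets, and it is approximately differentiable at their density points. $\square$

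Part (i) does not say which $P$ is the right one, and we give no estimate of $|\mathscr P|$.

We turn to less smooth data. A set is *countably $(m-1)$-rectifiable* if it is a countable union of Lipschitz images of subsets of $\mathbb R^{m-1}$.

**Theorem 3.3.** (i) *Let $Z$ and $\Phi$ be semialgebraic and $L\in C^{q-1,1}(S)$. The points of $\mathscr N_q$ at which $\partial_*^qL$ is single-valued form a countably $(m-1)$-rectifiable set. The whole set $\mathscr N_q$ has Lebesgue measure zero.*

(ii) *For problem* (1.1) *with arbitrary $f$, $g$ and $K$,*
$$\dim_H\mathscr N_q\leqslant\min\{n,q(m-1)\}.$$

Proof. (i) Fix a stratum $\Sigma$. Let $E$ be the set of $x\in\mathscr N_q$ such that $J(x)\in\Sigma$ and $\partial_*^qL$ is single-valued at $x$. We check the hypothesis of Lemma 2.6 for $F=\Phi\circ L$ and $a=1$.

If it fails at $x$, there are points $y_i=x+t_ie_i\in E$ with $t_i\to0^+$, $\|e_i\|=1$ and $e_i\to e$, such that
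$$\operatorname{dist}(F(y_i)-F(x),-\mathbb R_+w)=o(t_i).$$
Since $J$ is locally Lipschitz, Lemma 2.3 gives $(J(y_i)-J(x))/t_i\to J'(x;e)$. This vector is tangent to $\Sigma$, because $J(y_i)\in\Sigma$. As $\widehat\Phi$ is smooth on $\Sigma$,
$$d\widehat\Phi(J(x))J'(x;e)=\lim_{i\to\infty}\frac{F(y_i)-F(x)}{t_i}\in-\mathbb R_+w.$$
This contradicts Lemma 2.5. So $E$ is countably $(m-1)$-rectifiable, and there are only finitely many strata.

Since $m-1<n$, these sets have measure zero. At the remaining points of $\mathscr N_q$ the map $J$ is not differentiable, so they form a null set by Rademacher's theorem.

(ii) By (1.4) and the inclusion $\mathbb R_+w\subset W$, Lemma 2.6 applies with $E=\mathscr N_q$, $F=f$ and $a=q$. A Hölder map with exponent $1/q$ multiplies Hausdorff dimension by at most $q$. $\square$

By Lemma 2.1, we obtain the following description in the setting of [14].

**Corollary 3.4.** *Let* (A) *hold and $f,g\in C^{1,1}(S)$. The feasible points satisfying* (B) *form a set of Hausdorff dimension at most $\min\{n,2(m-1)\}$. Those at which $\partial_*^2L$ is single-valued form a countably $(m-1)$-rectifiable set. If $f,g\in C^2(S)$, all of them lie on finitely many $C^1$ manifolds of dimension $m-1$.*

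Remark 3.5. Let $Z=\mathbb R^k$ and let $\Phi$ be semialgebraic and locally Lipschitz. Then strict efficiency of order $q$ for the criterion $\Phi\circ L$ implies (1.3). Thus Theorem 3.1 also covers nonsmooth criteria built from $C^q$ functions by maxima, absolute values, or the penalties $(g_j^+)^2$ which motivate [14].

## 4. Strict Pareto optimal solutions

We now specialize to problem (1.1) with $W=\mathbb R^m_+$, $K=-\mathbb R^l_+$ and $w=\mathbf 1=(1,\dots,1)^T$. For $q=2$ the regular equations can be written down. We denote by $g_I$ the vector of the constraints with indices in $I$.

**Theorem 4.1.** *Let $f,g\in C^2(S)$ and $x\in\mathscr N_2$. Let $I$ be the set of constraints active at $x$, and put*
$$\varrho_0=\operatorname{rank}\nabla g_I(x),\qquad\varrho_1=\operatorname{rank}\nabla(f,g_I)(x).$$
*Consider the system stating that $g_I$, all minors of order $\varrho_0+1$ of $\nabla g_I$, and all minors of order $\varrho_1+1$ of $\nabla(f,g_I)$ vanish. Its Jacobian matrix at $x$ has rank at least $n-\min\{m-1,\varrho_1-\varrho_0\}$.*

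Proof. We use the following fact. If a matrix $A$ has rank $\varrho$ and all its minors of order $\varrho+1$ have zero derivative in a direction $B$, then $B(\ker A)\subset\operatorname{Im}A$. Indeed, a change of bases preserves the span of these minors and reduces $A$ to an identity block bordered by zeros. The derivatives of the minors containing this block are the entries of the complementary block of $B$.

Let $V$ be the kernel of the Jacobian matrix, so that $V\subset\ker\nabla g_I(x)$. Suppose that $0\neq e\in V$ and $\nabla f(x)e=-\tau\mathbf 1$ with $\tau\geqslant0$. By Lemma 2.1 there are $\lambda\geqslant0$ and $\mu\geqslant0$ such that
$$\lambda^T\nabla f(x)+\mu^T\nabla g_I(x)=0,\qquad\lambda^T\nabla^2f(x)(e,e)+\mu^T\nabla^2g_I(x)(e,e)>0.\tag{4.1}$$

If $\tau=0$, the fact above shows that $\nabla^2(f,g_I)(x)(e,e)\in\operatorname{Im}\nabla(f,g_I)(x)$. This contradicts (4.1).

If $\tau>0$, we apply the equation in (4.1) to $e$ and get $\lambda=0$. Now $\nabla^2g_I(x)(e,e)\in\operatorname{Im}\nabla g_I(x)$, which again contradicts (4.1).

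Hence $\pi\nabla f(x)$ is injective on $V$, and $\dim V\leqslant m-1$. Also $\nabla f(x)$ has rank $\varrho_1-\varrho_0$ on $\ker\nabla g_I(x)$, so $\dim V\leqslant\varrho_1-\varrho_0$. $\square$

Next we show that the bound of Theorem 3.3 (ii) is attained with $C^{q-1,1}$ data and no constraints. The *Pareto set* is the set of global Pareto optimal solutions.

**Lemma 4.2.** *Let $E\subset\mathbb R^n$ be nonempty and compact. Let $F\colon E\to\mathbb R^m$ satisfy, with positive constants $C$ and $c_x$,*
$$\|F(x')-F(x)\|\leqslant C\|x'-x\|^q,\qquad\max_i\bigl(F_i(x')-F_i(x)\bigr)\geqslant c_x\|x'-x\|^q\tag{4.2}$$
*for all $x,x'\in E$. Then $F$ has an extension $f\in C^{q-1,1}(\mathbb R^n)$ whose Pareto set is $E$, such that $\nabla f=0$ on $E$ and*
$$\max_i\bigl(f_i(y)-f_i(x)\bigr)\geqslant2^{1-q}\min\{1,c_x\}\|y-x\|^q\qquad\forall x\in E\quad\forall y\in\mathbb R^n.\tag{4.3}$$

Proof. By the first inequality in (4.2), Whitney's extension theorem [18, Chapter VI] applies to the jet $(F,0,\dots,0)$. It gives an extension $\tilde F$ whose derivatives of orders $1,\dots,q-1$ vanish on $E$, with $\nabla^{q-1}\tilde F$ globally Lipschitz. By Taylor's formula,
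$$\|\tilde F(y)-F(x')\|\leqslant C_1\|y-x'\|^q\qquad\forall x'\in E.$$

Let $\delta(y)=\operatorname{dist}(y,E)$, and let $\Delta$ be the regularized distance from the same chapter. It is smooth outside $E$, comparable with $\delta$,and satisfies $\|\nabla^j\Delta\|\leqslant C_j'\delta^{1-j}$. Thus $\|\nabla^j(\Delta^q)\|=O(\delta^{q-j})$. So $\Delta^q$, extended by zero on $E$, belongs to $C^{q-1,1}(\mathbb R^n)$ and has zero gradient on $E$.

Put $f=\tilde F+M\Delta^q\mathbf 1$ with $M$ large. If $x'$ is a point of $E$ nearest to $y$, then
$$f_i(y)\geqslant F_i(x')+\|y-x'\|^q\qquad\forall i.$$
Hence every $y\notin E$ is dominated. For $x\in E$ we get
$$\max_i\bigl(f_i(y)-f_i(x)\bigr)\geqslant\|y-x'\|^q+c_x\|x'-x\|^q,$$
which implies (4.3). In particular, no point of $E$ is dominated. $\square$

**Theorem 4.3.** *Let $m\geqslant2$.*

(i) *For every $n\geqslant m$ there is $f\in C^{q-1,1}(\mathbb R^n)$ whose Pareto set is compact, consists of strict solutions of order $q$, and has Hausdorff dimension $\min\{n,q(m-1)\}$.*

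(ii) *Let $n$ be sufficiently large in terms of $m$ and $q$. Let $Y\subset\mathbb R^m$ be nonempty and compact, with $\max_i(z_i'-z_i)\geqslant c\|z'-z\|$ for all $z,z'\in Y$ and some $c>0$. Then some $f\in C^{q-1,1}(\mathbb R^n)$ maps its Pareto set $E$ homeomorphically onto $Y$. Moreover, $\dim_HE=q\dim_HY$, and* (4.3) *holds with $c_x$ independent of $x$.*

Proof. (i) Put $\nu=\min\{n,q(m-1)\}$. For an integer $b\geqslant2$ choose $b^\nu$ distinct vectors $a_j\in\{0,\dots,b-1\}^n$ and $b^\nu$ distinct vectors $a_j'\in\{0,\dots,b^q-1\}^{m-1}$. Let $E_b$ be the set of all sums $\sum_{i\geqslant1}a_{j_i}(2b)^{-i}$, and define
$$\Gamma_b\Bigl(\sum_{i\geqslant1}a_{j_i}(2b)^{-i}\Bigr)=\sum_{i\geqslant1}a'_{j_i}(2b)^{-qi}.$$
All coordinates of these sums lie in $[0,\frac12]$.

Let two index sequences first differ at the place $i$. In the maximum norm, the distance of the corresponding points lies between $\frac12(2b)^{-i}$ and $b(2b)^{-i}$. The distance of their images lies between $\frac12(2b)^{-qi}$ and $b^q(2b)^{-qi}$. So $\Gamma_b$ is well defined, and there are $\varepsilon_b\in(0,1]$ and $\kappa_b>0$ such that
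$$\kappa_b\|x-x'\|^q\leqslant\varepsilon_b\|\Gamma_b(x)-\Gamma_b(x')\|\leqslant\|x-x'\|^q\qquad\forall x,x'\in E_b.\tag{4.4}$$
The set $E_b$ is self-similar with disjoint parts. Hence $\dim_HE_b=\nu\log b/\log(2b)$ (see [6]).

Let $e_1$ be the first coordinate vector in either space, and put
$$E=\{0\}\cup\bigcup_{b\geqslant2}4^{-b}(e_1+E_b).$$
This set is compact and $\dim_HE=\nu$. Define $\Gamma(0)=0$ and
$$\Gamma\bigl(4^{-b}(e_1+x)\bigr)=4^{-qb}\bigl(e_1+\varepsilon_b\Gamma_b(x)\bigr),\qquad x\in E_b.$$
On the $b$th part of $E$, the first coordinate of a point lies in $4^{-b}[1,\frac32]$, and that of its image lies in $4^{-qb}[1,\frac32]$. Therefore the ratio $\|\Gamma(x)-\Gamma(x')\|/\|x-x'\|^q$ lies between two fixed positive constants if $x$ and $x'$ belong to different parts or one of them is $0$. Within the $b$th part it lies in $[\kappa_b,1]$ by (4.4).

Identify $\mathbb R^{m-1}$ isometrically with $\mathbf 1^\perp$. There $\max_iz_i\geqslant\|z\|/m$, so $F=\Gamma$ satisfies (4.2). Now apply Lemma 4.2.

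(ii) By Assouad's theorem [1], for large $n$ there is a map $\sigma\colon\mathbb R^m\to\mathbb R^n$ with
$$C^{-1}\|z-z'\|^{1/q}\leqslant\|\sigma(z)-\sigma(z')\|\leqslant C\|z-z'\|^{1/q}.$$
Such a map multiplies Hausdorff dimension by $q$. Apply Lemma 4.2 to $E=\sigma(Y)$ and $F=\sigma^{-1}$. $\square$

For example, take $m=q=2$ and let $Y$ be a segment orthogonal to $\mathbf 1$. We get two $C^{1,1}$ criteria with a straight Pareto front. Every point of the Pareto set satisfies (B), and yet this set is an arc of Hausdorff dimension two.

The difference between $C^2$ and $C^{1,1}$ data is clearest when the solutions are sorted by rank. A loss of rank lowers the largest possible dimension in the first class, but can raise it in the second.

**Theorem 4.4.** *Consider a problem without constraints and let $0\leqslant\varrho\leqslant m-1$. The largest possible Hausdorff dimension of the set*
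$$\{x\in\mathscr N_2\mid\operatorname{rank}\nabla f(x)=\varrho\}$$
*is $\varrho$ for $f\in C^2$, and $\min\{n,2(m-1)-\varrho\}$ for $f\in C^{1,1}$.*

Proof. The upper bound for $C^2$ data follows from Theorem 4.1 and the implicit function theorem.

Let $f\in C^{1,1}$. It suffices to work near one point $x_0$ of the set. Optimality gives $\mathbf 1\notin\operatorname{Im}\nabla f(x_0)$. So we can choose linear coordinates $\mathbb R^m=\mathbb R^\varrho\times\mathbb R^{m-\varrho}$ in which this image is the first factor and $\mathbf 1=(0,w')$. By the inverse function theorem there are $C^{1,1}$ coordinates $(u,\xi)$ near $x_0$, ranging over a product of balls, in which $f=(u,h(u,\xi))$ with $h\in C^{1,1}$.

As in Lemma 2.6, divide the solutions into countably many pieces. On each piece there is $c>0$ such that any two of its points $(u,\xi)$ and $(u',\xi')$ satisfy
$$\operatorname{dist}\bigl(h(u,\xi')-h(u,\xi),-\mathbb R_+w'\bigr)\geqslant c\|\xi'-\xi\|^2.$$
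Let $u,u'\in\mathscr B_\varepsilon(u_0)$. Since $\partial_\xi h$ is Lipschitz, replacing $u$ by $u_0$ changes the left-hand side by at most $C\varepsilon\|\xi'-\xi\|$. The same holds with the two points interchanged. If $\|\xi'-\xi\|\geqslant2C\varepsilon/c$, we conclude that
$$\operatorname{dist}\bigl(h(u_0,\xi')-h(u_0,\xi),\mathbb Rw'\bigr)\geqslant\tfrac c2\|\xi'-\xi\|^2\geqslant2C^2\varepsilon^2/c.$$

Modulo $\mathbb Rw'$, the values of $h$ lie in a bounded subset of $\mathbb R^{m-1-\varrho}$. Hence the part of the piece over $\mathscr B_\varepsilon(u_0)$ is covered by $O(\varepsilon^{-2(m-1-\varrho)})$ balls of radius $O(\varepsilon)$. We need $O(\varepsilon^{-\varrho})$ centres $u_0$, and the upper bound follows.

For the lower bounds put
$$f(u,\xi)=\bigl(u,\ \tilde f(\xi)-(u_1+\dots+u_\varrho)\mathbf 1\bigr),\qquad\tilde f\colon\mathbb R^{n-\varrho}\to\mathbb R^{m-\varrho}.$$
In the $C^2$ case, and also if $\varrho=m-1$, take $\tilde f(\xi)=\|\xi\|^2\mathbf 1$ and $E=\{0\}$. Otherwise take $\tilde f$ and its Pareto set $E$ from the proof of Theorem 4.3 (i) with $q=2$. The set $\mathbb R^\varrho\times E$ has the required dimension, and $\nabla f$ has rank $\varrho$ on it.

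Suppose that no criterion grows by more than $\eta\geqslant0$ when we move from a point $(u,\xi)$ of this set to $(u',\xi')$. Then $u_j'-u_j\leqslant\eta$ for all $j$, and
$$c\|\xi'-\xi\|^2\leqslant\max_i\bigl(\tilde f_i(\xi')-\tilde f_i(\xi)\bigr)\leqslant\eta+\sum_j(u_j'-u_j).$$
Hence $c\|\xi'-\xi\|^2\leqslant(\varrho+1)\eta$ and $|u_j'-u_j|\leqslant\varrho\eta$. So $(u,\xi)\in\mathscr N_2$. $\square$

Remark 4.5. Theorem 4.3 shows that $C^q$ cannot be replaced by $C^{q-1,1}$ in Theorem 3.1 when $m\geqslant2$. Three other hypotheses are also needed.

(a) *The order must be finite, even for $C^\infty$ data.* Let $E\subset\mathbb R^n$ be compact, totally disconnected and of positive measure. Choose smooth compactly supported functions $\chi_i$ which take only the values $0$ and $1$ on $E$ and separate its points. If $\varepsilon_i>0$ decrease fast enough, then $\Gamma=\sum_i\varepsilon_i\chi_i$ is $C^\infty$ and injective on $E$. Let $\psi\geqslant0$ be a $C^\infty$ function with zero set $E$, and put $f=(\psi+\Gamma,\psi-\Gamma)$. For all $x\in E$ and $y\neq x$ we then have
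$$\max_i\bigl(f_i(y)-f_i(x)\bigr)=\psi(y)+|\Gamma(y)-\Gamma(x)|>0.$$

(b) *Condition* (1.4) *must include infeasible points.* The graph of the map $f$ from Theorem 4.3 (i) is the zero set of a nonnegative $C^\infty$ function. Minimize the linear criterion $(x,z)\mapsto z$ on this graph. The points over the Pareto set of $f$ satisfy (1.4) with respect to feasible points, and they form a set of dimension $\min\{n,q(m-1)\}$.

(c) *Convexity of $K$ cannot replace semialgebraicity.* Take $f$ and $E$ from Theorem 4.3 (i) with $q=2$. The gradient of $f$ is globally Lipschitz by construction, so $\hat f=f+M\|x\|^2\mathbf 1$ has convex components for large $M$. Let $K$ be the closed convex cone generated by $\{(x,z,1)\mid z\geqslant\hat f(x)\}$. Minimize the quadratic criterion $z-M\|x\|^2\mathbf 1$ subject to $(x,z,1)\in K$.

Let $x\in E$, and suppose that no criterion at a nearby feasible point $(x',z')$ exceeds its value at $(x,\hat f(x))$ by more than $\eta$. Then
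$$\hat f(x')\leqslant z'\leqslant f(x)+(M\|x'\|^2+\eta)\mathbf 1.$$
By (4.3), $\|x'-x\|=O(\sqrt\eta)$, and hence $\|z'-\hat f(x)\|=O(\sqrt\eta)$. The error bound stated after (1.4) holds here: divide the nearest point of $K$ by its last coordinate. So all points $(x,\hat f(x))$ with $x\in E$ are strict solutions of order two, and they form a set of dimension $\min\{n,2(m-1)\}$.
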